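# False Alarms in Dirty Statistical Models, and a Nonlinear Gaussian Correlation Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A "dirty" estimator fits a sum of structured components, and the weight of each regularizer is usually calibrated as if its component were fitted alone. We ask whether this calibration survives superposition: can the other components make a given one more likely to fire on pure noise? On individual samples they can trigger it, but we prove that under Gaussian noise they never raise its probability of firing. This holds for any number of components and for all norms, weights and designs. It follows from a new inequality: if $g$ is standard Gaussian, the maps $T_i$ are odd and 1-Lipschitz, and the sets $K_i$ are symmetric and convex, then
$$\mathbb P\big(T_i(g)\in K_i\text{ for all }i\big)\ \ge\ \prod_i\gamma(K_i),$$
where $\gamma$ is standard Gaussian measure. For identity maps this is Royen's Gaussian correlation inequality. We give corollaries for linear regression, multiple regression and robust principal component analysis, in which other parts of the model may carry arbitrary signals.

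## 1 Introduction

High-dimensional estimation relies on structure such as sparsity or low rank, and on regularizers that promote it. A basic property of these regularizers is that they can return exactly zero. With a single norm $\mathcal R$ of weight $\lambda$, penalized least squares applied to pure noise $w$ returns zero precisely when the dual norm $\mathcal R^*(X^\top w)$ is at most $\lambda$. Theory therefore places $\lambda$ above the typical size of this variable [19]. Choosing $\lambda$ to be one of its quantiles fixes the probability of a *false alarm*, that is, of reporting structure where there is none [11].

Many applications call for several structures at once. Chandrasekaran et al. [8], Candès et al. [7] and Agarwal et al. [1] combine a low-rank matrix with a sparse one, and Jalali et al. [15] combine sparse and block-sparse regression coefficients. Yang and Ravikumar [24] treat any number of components through a "hybrid" regularizer, the infimal convolution of weighted norms. Gu and Banerjee [13] give a geometric analysis of such superpositions. In [24], the weight of each component is set from its own dual norm of the noise, without reference to the other components.

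This leads to a question: *does a weight calibrated for a clean model keep its false alarm probability inside a dirty one?* The usual argument works on the event that all weights dominate the noise simultaneously. It bounds the false alarm probability of one component by the sum of the clean probabilities of all of them. This says nothing when there are many components, or when even one is tuned well below the noise level. The difficulty is real, because the residual left by one component can contain structure that the data did not.

We show that the answer is yes. The residual is an odd, 1-Lipschitz function of the noise, and we prove that every such image of a Gaussian vector falls in each symmetric convex set at least as often as a standard Gaussian does. For linear maps this is Anderson's inequality [3]. Our version for several maps also contains the inequalities of Šidák [22] and Royen [21]. Since the events involved are no longer convex, the proof takes a different route, through Morse theory and the Borsuk–Ulam theorem.

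## 2 Problem Setup

We observe $Y=\mu^*+w$, where $\mu^*\in\mathbb R^n$ and $w\sim N(0,\sigma^2I_n)$. The components are indexed by a finite set $\mathcal I$. Component $\alpha$ has a design matrix $X_\alpha$, a norm $\mathcal R_\alpha$ with dual norm $\mathcal R_\alpha^*$, and a weight $\lambda_\alpha>0$. Given a loss $\ell$, the dirty estimator solves
$$\min_{(\theta_\alpha)}\ \ell\Big(Y-\sum_{\alpha\in\mathcal I}X_\alpha\theta_\alpha\Big)+\sum_{\alpha\in\mathcal I}\lambda_\alpha\mathcal R_\alpha(\theta_\alpha).\tag{1}$$
We write $|\cdot|$ for the Euclidean norm, and "squared loss" means $\ell=\frac12|\cdot|^2$. Components can be chosen at two resolutions.

**I.** *Whole structures.* With $X_\alpha=X$ for all $\alpha$ we obtain the regression estimators of [24]. A component is then, say, the entire low-rank part.

**II.** *Coordinates and groups.* An $\ell_1$ or group penalty is a sum of norms. Each coordinate or group can therefore be treated as a separate component, without changing the estimator.

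Problem (1) may have several solutions, so we count alarms conservatively:
$$\widehat A:=\{\alpha:\ \text{some solution of (1) has }\widehat\theta_\alpha\ne0\}.$$
Our benchmark is
$$p_\alpha:=\mathbb P\big(\mathcal R_\alpha^*(X_\alpha^\top w)\ge\lambda_\alpha\big),$$
the false alarm probability of component $\alpha$ when it is fitted alone to pure noise with squared loss.

For $S\subseteq\mathcal I$, the hybrid regularizer of the remaining components is
$$\mathcal R_{-S}(\mu):=\inf\Big\{\sum_{\beta\notin S}\lambda_\beta\mathcal R_\beta(\theta_\beta):\ \sum_{\beta\notin S}X_\beta\theta_\beta=\mu\Big\},$$
with $\inf\emptyset=\infty$. Deleting $S$ from (1) leaves the problem $\min_\mu\ell(Y-\mu)+\mathcal R_{-S}(\mu)$. For a solution $\widehat\mu$ of this problem, define the *score* $Z_{-S}(Y):=\nabla\ell(Y-\widehat\mu)$. Under squared loss it is the residual.

**Proposition 1.** *Let $\ell$ be convex and bounded below, with 1-Lipschitz gradient.*

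*(a) The score does not depend on the solution chosen, and*
$$|Z_{-S}(Y)-Z_{-S}(Y')|^2\le\langle Z_{-S}(Y)-Z_{-S}(Y'),\,Y-Y'\rangle .$$
*In particular $Z_{-S}$ is 1-Lipschitz.*

*(b) If $\mathcal R_\alpha^*(X_\alpha^\top Z_{-S}(Y))<\lambda_\alpha$ for all $\alpha\in S$, then $\widehat A\cap S=\emptyset$.*

These facts are standard, and (b) is the primal-dual witness argument of [23].

To see that one component can trigger another, take squared loss and two scalar components penalized by their absolute values. Let $X_1=(1,0)^\top$, $X_2=(1,1)^\top$, $\lambda_1=1$ and $\lambda_2=4$. At $Y=(0,8)$, component 1 fitted alone is zero. Component 2 fitted alone leaves the residual $(-2,6)$, which violates the optimality condition for $\theta_1=0$. So the dirty estimator uses component 1.

## 3 False Alarm Bounds for Convex $M$-estimators

We first state the probabilistic result. Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. A set $K$ is symmetric if $K=-K$, and Lipschitz constants refer to Euclidean norms.

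**Theorem 1 (Nonlinear Gaussian correlation).** *Let $g\sim N(0,I_n)$. For $i=1,\dots,m$, let $T_i:\mathbb R^n\to\mathbb R^{k_i}$ be odd and 1-Lipschitz, and let $K_i\subseteq\mathbb R^{k_i}$ be a symmetric convex set, open or closed. Then*
$$\mathbb P\big(T_1(g)\in K_1,\dots,T_m(g)\in K_m\big)\ \ge\ \prod_{i=1}^m\gamma_{k_i}(K_i).$$

To apply it to a set $S$ of components, we impose two conditions.

**(C1)** The loss $\ell$ is convex and bounded below, with 1-Lipschitz gradient.

**(C2) (Null Symmetry)** There is a subspace $E\subseteq\mathbb R^n$ that is orthogonal to $\mu^*$ and contains the range of $X_\alpha$ for each $\alpha\in S$. Both $\ell$ and $\mathcal R_{-S}$ are invariant under the reflection $\rho=I-2P_E$, where $P_E$ is the orthogonal projection onto $E$.

Condition (C1) covers the squared, Huber and log-cosh losses. Under pure noise with an even loss, (C2) holds automatically with $E=\mathbb R^n$. Sections 4–6 give cases with $\mu^*\neq0$.

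**Theorem 2.** *Under (C1) and (C2), for every choice of weights,*
$$\mathbb P\big(\widehat A\cap S=\emptyset\big)\ \ge\ \mathbb P\big(\mathcal R_\alpha^*(X_\alpha^\top w)<\lambda_\alpha\ \text{for all }\alpha\in S\big)\ \ge\ \prod_{\alpha\in S}(1-p_\alpha).$$

**Remarks: (R1)** Both inequalities are equalities for squared loss and designs with mutually orthogonal ranges, since (1) then separates. Thus perfectly incoherent components are the *worst* case for false alarms under pure noise.

The decomposability, restricted strong convexity and structural incoherence conditions of [24] are not needed. Some condition on the signal is needed, however. In the example of Section 2 with $\mu^*=4X_2$, component 2 alone leaves the residual $(2,2)$ as $\sigma\to0$. Hence $\mathbb P(1\in\widehat A)\to1$, whereas $p_1\to0$.

**(R2)** For linear maps, Theorem 1 is the combination of Royen's and Anderson's inequalities. Recent extensions of Royen's theorem replace symmetry by a barycenter condition [18], bring in Minkowski sums [17, 2], or give entropic and Wasserstein forms through the convex order [9]. In Theorem 1 the new feature is that the events $T_i^{-1}(K_i)$ need not be convex, or even connected.

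For nonlinear maps, the closest results we know are the following. The case $m=k_1=1$ follows from Gaussian isoperimetry [4]. Gromov's waist theorem [12] gives the analogous bound for one map and a suitably centered Euclidean ball. The arguments of Maurey and Pisier [20] handle general norms, but compare expectations of convex functions and not probabilities. To our knowledge, Theorem 1 is new already for $m=1$.

**(R3)** The statistical statement is itself at least as strong as Royen's theorem. Let $K,L$ be symmetric convex bodies. By Caffarelli's theorem [6], there is an even convex $\ell$ with 1-Lipschitz gradient such that $\nabla\ell(g)$ has the law of $g$ conditioned on $L$. Take $\mu^*=0$, $\sigma=1$, and a single component with identity design, unit weight and dual ball $K$. No alarm implies $\nabla\ell(g)\in K$, so Theorem 2 gives $\gamma_n(K\cap L)/\gamma_n(L)\ge\gamma_n(K)$.

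Specializing to pure noise answers the question of the introduction.

**Corollary 1.** *Suppose that $\mu^*=0$, and that $\ell$ is even and satisfies (C1). Then for all designs, norms and weights,*
$$\mathbb P(\alpha\in\widehat A)\le p_\alpha\quad\text{for every }\alpha,\qquad\text{and so}\qquad \mathbb E\,\#\widehat A\le\sum_\alpha p_\alpha .$$

Theorem 1 also has a consequence for arbitrary signals: in every norm, a dirty fit replicates at least as well as the raw data.

**Corollary 2.** *Let $\widehat\mu(Y)=\sum_\alpha X_\alpha\widehat\theta_\alpha$ be the fit under squared loss, and let $Y'$ be an independent copy of $Y$. For every $\mu^*$, every norm $\|\cdot\|$ on $\mathbb R^n$ and every $r>0$,*
$$\mathbb P\big(\|\widehat\mu(Y)-\widehat\mu(Y')\|>r\big)\le\mathbb P\big(\|Y-Y'\|>r\big).$$

We now turn to the three families of models considered in [24], with squared loss throughout. All proofs are in the appendices.

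## 4 False Alarm Rates for Linear Regression

Let $Y=X\theta^*+w$ with $X\in\mathbb R^{n\times p}$, and let $\mathcal G$ be a family of possibly overlapping groups of variables. For $a\ge1$ with conjugate exponent $a'$, the sparse plus group-sparse estimator solves
$$\min\ \frac12\Big|Y-X\theta_s-\sum_{G\in\mathcal G}X_G\theta_G\Big|^2+\lambda_s\|\theta_s\|_1+\lambda_g\sum_{G\in\mathcal G}\|\theta_G\|_a .$$
Call a set $J$ of variables a *null block* if $\theta^*_J=0$, $X_J^\top X_{J^c}=0$, and every group lies in $J$ or in $J^c$. Correlations within $J$ and within $J^c$ are unrestricted. Under pure noise, the set of all variables is a null block.

**Corollary 3.** *Let $J$ be a null block. For each coordinate $j\in J$ of $\theta_s$ and each group $G\subseteq J$,*
$$\mathbb P(j\in\widehat A)\le\mathbb P\big(|X_j^\top w|\ge\lambda_s\big),\qquad \mathbb P(G\in\widehat A)\le\mathbb P\big(\|X_G^\top w\|_{a'}\ge\lambda_g\big).$$
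*The probability that any coordinate of $\theta_s$ in $J$ raises an alarm is at most $\mathbb P(\|X_J^\top w\|_\infty\ge\lambda_s)$.*

For example, suppose that all columns have norm at most $\sqrt n$, and let $\lambda_s=\sigma\sqrt{2n\log(p/v)}$ with $0<v<p$. Then the expected number of coordinate alarms in $J$ is at most $v$, however small $\lambda_g$ is.

## 5 False Alarm Rates for Multiple Regression

Let $Y=X\Theta^*+W$, with one column per task and independent $N(0,\sigma^2)$ noise entries. Following [24], we fit row-sparse, column-sparse and entrywise sparse parts:
$$\min\ \tfrac12\|Y-X(\Theta_r+\Theta_c+\Theta_s)\|_F^2+\lambda_r\|\Theta_r\|_{r,a}+\lambda_c\|\Theta_c\|_{c,a}+\lambda_s\|\Theta_s\|_1 .$$
Here $\|\cdot\|_{r,a}$ and $\|\cdot\|_{c,a}$ sum the $\ell_a$ norms of the rows and of the columns. The row penalty couples the tasks, so the residual of a task without signal depends on the signals in the others. Even so, no condition on $X$ or on those signals is required.

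**Corollary 4.** *Let $J$ be a set of tasks whose columns of $X\Theta^*$ vanish, and let $w\sim N(0,\sigma^2I_n)$. With probability at least*
$$\mathbb P\big(\|X^\top w\|_{a'}<\lambda_c\big)^{\#J},$$
*every solution has $\widehat\Theta_c=0$ on the columns in $J$. The same holds for $\widehat\Theta_s$ with probability at least $\mathbb P(\|X^\top w\|_\infty<\lambda_s)^{\#J}$.*

## 6 False Alarm Rates for Principal Component Analysis

Let $Y=\Theta^*+\Gamma^*+W$. We take $W$ to have independent $N(0,\sigma^2)$ entries; our results do not cover the Wishart noise used in [24]. The low-rank plus sparse estimator solves
$$\min\ \tfrac12\|Y-\Theta-\Gamma\|_F^2+\lambda_\Theta\|\Theta\|_{\rm nuc}+\lambda_\Gamma\|\Gamma\|_1 .$$

**Corollary 5.** *(a) Under pure noise, for every $\lambda_\Gamma$, the probability that some solution has $\widehat\Theta\ne0$ is at most $\mathbb P(\|W\|_{\rm op}\ge\lambda_\Theta)$.*

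*(b) For arbitrary $\Theta^*$ and $\Gamma^*$, let $S$ be any set of entries lying in zero columns of $\Theta^*+\Gamma^*$. For every $\lambda_\Theta$, with probability at least $\mathbb P(|W_{11}|<\lambda_\Gamma)^{\#S}$, every solution has $\widehat\Gamma=0$ on $S$.*

**Remarks.** By (a), a threshold taken from the null law of the largest singular value keeps its level when a sparse component is added. This is so even if the sparse component absorbs most entries of the noise.

## Appendix A: Proof of Proposition 1

Solutions exist by coercivity. A point is a solution exactly when its score $Z$ satisfies $X_\beta^\top Z\in\lambda_\beta\partial\mathcal R_\beta(\widehat\theta_\beta)$ for each component $\beta$ present.

(a) Take solutions at $Y$ and $Y'$, with fits $\widehat\mu,\widehat\mu'$ and scores $Z,Z'$. Monotonicity of subdifferentials gives $\langle Z-Z',\widehat\mu-\widehat\mu'\rangle\ge0$. A 1-Lipschitz gradient of a convex function is cocoercive, so
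$$|Z-Z'|^2\le\big\langle Z-Z',(Y-\widehat\mu)-(Y'-\widehat\mu')\big\rangle\le\langle Z-Z',Y-Y'\rangle .$$
Taking $Y=Y'$ gives uniqueness.

(b) A solution of the reduced problem, extended by zeros, satisfies the optimality conditions of (1). By (a) with $S=\emptyset$, every solution of (1) therefore has score $Z=Z_{-S}(Y)$. Every solution then satisfies $\langle X_\alpha^\top Z,\widehat\theta_\alpha\rangle=\lambda_\alpha\mathcal R_\alpha(\widehat\theta_\alpha)$. For $\alpha\in S$, the strict bound on the dual norm forces $\widehat\theta_\alpha=0$. ∎

## Appendix B: Proof of Theorem 1

We embed the ratio of the two sides in a family indexed by the mean and variance of the Gaussian and by linear and quadratic tilts. A counterexample at variance 1 can then be deformed into a symmetric sphere of counterexamples at a small variance. At that variance the maps are almost linear, and the Borsuk–Ulam theorem gives a contradiction.

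Several ingredients have precedents. Such tilts are the basis of stochastic localization [10]. Covariance conditions at extremizers of tilted functionals are used in [2], and Borsuk–Ulam arguments in [12]. The fact that $k$-parameter families can avoid critical points of index above $k$ is classical in min-max theory [16].

### B.1 A deformation lemma

The *index* of a critical point is the largest dimension of a subspace on which the Hessian is negative definite. We use three standard facts of differential topology (see [14] for the first and third).

- Morse functions are dense among smooth functions.
- The points that flow down to a nondegenerate critical point of index $j$ form a countable union of submanifolds of codimension $j$.
- A generic smooth map from a $k$-manifold misses any given countable union of submanifolds of codimension greater than $k$.

**Lemma 1.** *Let $\mathcal P$ be a smooth manifold with a smooth involution $\iota$. Let $G:[t_0,1]\times\mathcal P\to\mathbb R$ be smooth and $\iota$-invariant, with $\{G\le0\}$ compact. Assume:*

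$(*)$ *if $G(t,p)<0$ and $p$ is a critical point of $G(t,\cdot)$ of index at most $k$, then $\partial_tG(t,p)\ge0$.*

*If $G(1,p_*)<0$ at a fixed point $p_*$ of $\iota$, then there is a continuous map $f:S^k\to\{p:G(t_0,p)<0\}$ with $f(-u)=\iota f(u)$.*

*Proof.* Choose a smooth nondecreasing $\tau:\mathbb R\to[t_0,1]$ that equals $t_0$ for $s\le0$ and $1$ for $s\ge1$. Let
$$\Omega=\{(s,p):G(\tau(s),p)<0\}.$$
The involution $(s,p,u)\mapsto(s,\iota p,-u)$ acts freely on $\Omega\times S^k$. Its quotient $\mathcal N$ is therefore a manifold, doubly covered by $\Omega\times S^k$. On $\mathcal N$ define
$$\Phi=s-\frac1{G(\tau(s),p)} .$$
For $a<b$ the set $\{s\ge a,\ \Phi\le b\}$ is compact, since on it $s\le b$ and $G\le-1/(b-a)$.

At a critical point of $\Phi$ we have $d_pG=0$ and $\tau'(s)\,\partial_tG=-G^2$. Hence $0<s<1$ and $\partial_tG<0$. The Hessian of $\Phi$ in the $p$ directions is $G^{-2}$ times that of $G$. By $(*)$, every critical point of $\Phi$ has index at least $k+1$.

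The map $f_0:\mathbb{RP}^k\to\mathcal N$, $[u]\mapsto[1,p_*,u]$, is well defined because $\iota p_*=p_*$. By Sard's theorem, choose a regular value $b$ of $\Phi$ that exceeds its value on the image of $f_0$. The critical points in $\{\Phi\le b\}$ form a compact subset of the open set $\{0<s<1,\ \Phi<b\}$. Let $\zeta$ be a smooth cutoff, compactly supported in this open set and equal to 1 near those points. Put $\widetilde\Phi=\Phi+\zeta(\Phi'-\Phi)$, where $\Phi'$ is a Morse function.

If $\Phi'$ is close enough to $\Phi$ in $C^2$ on the support of $\zeta$, then $\{\widetilde\Phi<b\}=\{\Phi<b\}$. Moreover $\widetilde\Phi$ has finitely many critical points in this set, all nondegenerate. They still have index at least $k+1$, since they lie near critical points of $\Phi$ and negative definiteness is an open condition.

Run the negative gradient flow of $\widetilde\Phi$ on $\{\Phi<b\}$, for an invariant product metric with first factor $ds^2$. Where $s\le0$ we have $\dot s=-1$. So trajectories stay in compact sets over bounded time intervals and exist for all positive times. Once in $\{s<0\}$, they remain there. A trajectory that never enters $\{s<0\}$ stays in a compact set, and hence converges to a critical point.

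The starting points of these exceptional trajectories lie in countably many submanifolds of codimension at least $k+1$. After a small homotopy, $f_0$ misses them. By compactness of $\mathbb{RP}^k$, the flow then carries its whole image into $\{s<0\}$ in finite time.

Lift the resulting homotopy to a homotopy of maps $S^k\to\Omega\times S^k$ that starts at $u\mapsto(1,p_*,u)$. By uniqueness of lifts, it stays equivariant. The $\mathcal P$-coordinate of the final map is the required $f$. ∎

### B.2 Reduction to smooth data

Put $k=\sum_ik_i$ and $T=(T_1,\dots,T_m):\mathbb R^n\to\mathbb R^k$. Let $g'\sim N(0,I_k)$. We will prove that
$$\mathbb E\,e^{-F(T(g))}\ge\mathbb E\,e^{-F(g')},\qquad F(v)=\sum_iF_i(v_i),\tag{2}$$
under two regularity assumptions:

- each $F_i$ is even and smooth, with $\kappa I\preceq\nabla^2F_i\preceq\Lambda I$ for some $0<\kappa\le\Lambda$;
- $T$ is smooth and $2\pi L$-periodic in every coordinate, for some $L>0$.

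This suffices. Given general $T_i$, take $T_i(L\sin(y/L))$, with the sine applied coordinatewise, and convolve it with an even mollifier. The result is smooth, periodic, odd and 1-Lipschitz. It converges pointwise to $T_i$ as $L\to\infty$ and the mollifier shrinks, so (2) extends by bounded convergence.

For nonempty closed $K_i$, let $F_i$ be an even mollification of $\beta\,\mathrm{dist}(\cdot,K_i)^2$, plus $\frac\kappa2|\cdot|^2$. Shrink the mollifier, then let $\kappa\to0$ and $\beta\to\infty$. This turns (2) into the theorem. A nonempty open $K_i$ is the increasing union of the closed sets $(1-1/j)\overline{K_i}$, so that case follows too.

### B.3 A family of ratios

Let $\mathcal Q$ be the set of positive definite block-diagonal matrices with block sizes $k_1,\dots,k_m$. Define
$$\mathcal P=(\mathbb R/2\pi L\mathbb Z)^n\times\mathbb R^k\times\mathcal Q,\qquad\iota(y,c,Q)=(-y,-c,Q).$$
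For $p=(y,c,Q)$ and $0<t\le1$, let
$$h(v)=\exp\big(-F(v)+\langle c,v\rangle-\tfrac12v^\top Qv\big),\qquad H(t,p)=\frac{\mathbb E\,h(T(y+\sqrt t\,g))}{\max_z\mathbb E\,h(z+\sqrt t\,g')}.$$
The ratio $H$ is positive and $\iota$-invariant. Denote its denominator by $M$.

Let $x=x(c,Q)$ be the mode of $h$, so that $\nabla F(x)+Qx=c$. It is smooth, and odd in $c$. Taylor's theorem gives
$$e^{-\frac12v^\top(Q+\Lambda I)v}\le\frac{h(x+v)}{h(x)}\le e^{-\frac12v^\top(Q+\kappa I)v}.\tag{3}$$
Gaussian integration then yields
$$\det\big(I+t(Q+\Lambda I)\big)^{-1/2}\le\frac M{h(x)}\le\det(I+tQ)^{-1/2}.\tag{4}$$

To differentiate $H$, let $U\in\mathbb R^n$ and $V\in\mathbb R^k$ have densities proportional to $h(T(u))e^{-|u-y|^2/2t}$ and $h(v)e^{-|v-z|^2/2t}$. Put
$$C=\frac{\mathrm{Cov}(U)}t,\qquad D=\frac{\mathrm{Cov}(T(U))}t,\qquad\Sigma=\frac{\mathrm{Cov}(V)}t,\qquad B=\Sigma^{-1}-I .$$
The blocks of $V$ are independent, so $B$ is block diagonal. By the Brascamp–Lieb [5] and Cramér–Rao inequalities, a density $e^{-\phi}$ with $0\prec A_1\preceq\nabla^2\phi\preceq A_2$ has covariance between $A_2^{-1}$ and $A_1^{-1}$. Hence, for every $z$,
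$$t\kappa I\preceq B\preceq t(Q+\Lambda I).\tag{5}$$

The function $\psi=\log\mathbb E\,h(z+\sqrt t\,g')$ satisfies
$$\nabla_z\psi=\frac{\mathbb EV-z}t,\qquad\nabla^2_{zz}\psi=-\frac{I-\Sigma}t,\qquad\nabla^2_{zc}\psi=\Sigma,\qquad\nabla^2_{cc}\psi=t\Sigma .$$
By (5) it is strongly concave in $z$. So its maximizer is unique and depends smoothly on $(t,c,Q)$, and $H$ is smooth. From now on $z$ is this maximizer, so that $\mathbb EV=z$. First derivatives of $\log M$ equal those of $\psi$, and
$$\nabla_{cc}^2\log M=t\Sigma+t\Sigma(I-\Sigma)^{-1}\Sigma=tB^{-1}.$$

Differentiating the numerator of $H$ under the integral sign, we obtain
$$\nabla_y\log H=\frac{\mathbb EU-y}t,\qquad\nabla_c\log H=\mathbb E\,T(U)-\mathbb EV,\tag{6}$$
$$d_Q\log H\,[A]=\tfrac12\mathbb E\big[V^\top AV\big]-\tfrac12\mathbb E\big[T(U)^\top A\,T(U)\big],\tag{7}$$
$$2t\,\partial_t\log H=\frac{\mathbb E|U-y|^2}t-n+\mathrm{tr}(I-\Sigma).\tag{8}$$
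In (7), $A$ is any symmetric block-diagonal matrix. Finally, for $a\in\mathbb R^n$ and $b\in\mathbb R^k$, the second derivative of $\log H$ in the direction $(\delta y,\delta c)=(\sqrt t\,a,\ B^{1/2}b/\sqrt t)$ is
$$\frac1t\mathrm{Var}\big(\langle a,U\rangle+\langle B^{1/2}b,T(U)\rangle\big)-|a|^2-|b|^2 .\tag{9}$$

### B.4 The penalized ratio

Suppose that (2) fails, and write the ratio of its left side to its right side as $1-2\delta$, with $\delta>0$. Define
$$G=H-1+\delta+\varepsilon\log\det(I+tQ)+\varepsilon^2\,\mathrm{tr}\,Q^{-1}+\varepsilon(k\Lambda+1)t+\chi(x).$$
Here $\chi\ge0$ is a smooth even function with $\chi(0)=0$, so $G$ is smooth and $\iota$-invariant. Since $H>0$, we have
$$G\le0\quad\Longrightarrow\quad\det(I+tQ)\le e^{1/\varepsilon},\quad\mathrm{tr}\,Q^{-1}\le\varepsilon^{-2},\quad\chi(x)\le1.\tag{10}$$
We choose $\varepsilon$, $t_0$ and $\chi$, in that order.

**Choice of $\varepsilon$.** Let $p_*=(0,0,\varepsilon I)$, a fixed point of $\iota$. There $h$ is even, so $x=z=0$. As $\varepsilon\to0$, we have $H(1,p_*)\to1-2\delta$ and $G(1,p_*)\to-\delta$. Fix $\varepsilon>0$ with $G(1,p_*)<0$.

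**Choice of $t_0$.** Consider points with $x=T(y)$ and $\det(I+tQ)\le e^{1/\varepsilon}$. Put
$$A=t(Q+\Lambda I),\qquad J=\nabla T(y),\qquad\xi=\frac{T(y+\sqrt t\,g)-T(y)}{\sqrt t}.$$
The second derivatives of $T$ are bounded, so $\mathbb E|\xi-Jg|=O(\sqrt t)$ uniformly in $y$. Also $\|A\|_{\rm op}\le e^{1/\varepsilon}+\Lambda$, so the functions $v\mapsto e^{-v^\top Av/2}$ are uniformly Lipschitz. By (3),
$$\frac{\mathbb E\,h(T(y+\sqrt t\,g))}{h(x)}\ge\mathbb E\,e^{-\xi^\top A\xi/2}\ge\det\big(I+A^{1/2}JJ^\top A^{1/2}\big)^{-1/2}-O(\sqrt t).$$

Each $T_i$ is 1-Lipschitz, so each diagonal block of $JJ^\top$ is at most $I$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. As $A$ is block diagonal, this gives
$$\det\big(I+A^{1/2}JJ^\top A^{1/2}\big)\le\det(I+A)\le(1+t\Lambda)^k\det(I+tQ).$$
With (4), we conclude that $H\ge(1+t\Lambda)^{-k/2}-O(\sqrt t)$, uniformly over the points considered. Fix $t_0\in(0,1)$ at which this bound is at least $1-\delta$. In view of (10), for any $\chi$ we then have
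$$G(t_0,p)<0\quad\Longrightarrow\quad T(y)\ne x(c,Q).\tag{11}$$

**Choice of $\chi$.** Let $r_0=\sup|T|$, which is finite by periodicity. If $|x|\ge r>r_0$ and $\det(I+tQ)\le e^{1/\varepsilon}$, then (3) and (4) give
$$H\le e^{-\kappa(r-r_0)^2/2}\,(1+\Lambda)^{k/2}\,e^{1/(2\varepsilon)} .$$
Fix $r$ so that the right side is at most $2\varepsilon t_0/n$. Choose $\chi$ to vanish on $\{|x|\le r\}$ and to tend to infinity with $|x|$. By (10) and the identity $c=\nabla F(x)+Qx$, the set $\{G\le0\}$ is compact in $[t_0,1]\times\mathcal P$.

### B.5 Verification of $(*)$

Let $t\in[t_0,1]$, and let $p$ be a critical point of $G(t,\cdot)$ of index at most $k$, with $G(t,p)<0$.

Suppose first that $|x|\ge r$. By (8) and the choice of $r$, we have $\partial_tH\ge-nH/(2t)\ge-\varepsilon$. Hence $\partial_tG\ge0$.

Now suppose that $|x|<r$. Then $\chi(x)$ vanishes near $p$, and the other penalties do not involve $(y,c)$. By (6),
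$$\mathbb EU=y,\qquad\mathbb E\,T(U)=\mathbb EV,$$
and the Hessian of $G$ in $(y,c)$ is $H$ times the form (9).

*The index bound.* Let $e_1\le\dots\le e_n$ be the eigenvalues of $C$. Let $d_1\ge\dots\ge d_k\ge0$ be those of $B^{1/2}DB^{1/2}$, and set $d_j=0$ for $j>k$. Fix $j\le n$. Let $a$ range over the span of eigenvectors for $e_1,\dots,e_j$. Let $b$ range over the span of eigenvectors for $d_j,\dots,d_k$, with $b=0$ if $j>k$.

These pairs $(a,b)$ form a space of dimension at least $k+1$. On it, by the Cauchy–Schwarz inequality, (9) is at most
$$\big(\sqrt{e_j}\,|a|+\sqrt{d_j}\,|b|\big)^2-|a|^2-|b|^2\le(e_j+d_j-1)\big(|a|^2+|b|^2\big).$$
Since the index is at most $k$, we must have $e_j+d_j\ge1$. Summing over $j\le n$ gives
$$n-\mathrm{tr}\,C\le\mathrm{tr}(BD).\tag{12}$$

*Stationarity in $Q$.* The derivative of $G$ in $Q$ along the block-diagonal matrix $B$ vanishes. Using (7), the equality of the means and $B\Sigma=I-\Sigma$, this reads
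$$\frac{tH}2\big[\mathrm{tr}(I-\Sigma)-\mathrm{tr}(BD)\big]+\varepsilon t\,\mathrm{tr}\big(B(I+tQ)^{-1}\big)-\varepsilon^2\,\mathrm{tr}(BQ^{-2})=0 .$$
Since $\mathrm{tr}(BQ^{-2})\ge0$, the upper bound in (5) yields
$$\frac H{2t}\big[\mathrm{tr}(I-\Sigma)-\mathrm{tr}(BD)\big]\ge-\varepsilon\,\mathrm{tr}\big(Q(I+tQ)^{-1}\big)-\varepsilon k\Lambda .\tag{13}$$

By (8) and (12), $\partial_tH$ is at least the left side of (13). Therefore
$$\partial_tG=\partial_tH+\varepsilon\,\mathrm{tr}\big(Q(I+tQ)^{-1}\big)+\varepsilon(k\Lambda+1)\ge\varepsilon .$$
This proves $(*)$.

### B.6 Conclusion

Lemma 1 provides an equivariant continuous map $f:S^k\to\{G(t_0,\cdot)<0\}$. Compose it with
$$(y,c,Q)\mapsto T(y)-x(c,Q).$$
The result is a continuous odd map $S^k\to\mathbb R^k$, and by (11) it has no zero. The Borsuk–Ulam theorem states that every continuous odd map $S^k\to\mathbb R^k$ has a zero. This contradiction proves (2), and hence Theorem 1. ∎

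## Appendix C: Proofs of Theorem 2 and the Corollaries

**Theorem 2.** By (C2), if $\widehat\mu$ solves the reduced problem at $Y$, then $\rho\widehat\mu$ solves it at $\rho Y$. Since $\nabla\ell\circ\rho=\rho\circ\nabla\ell$, we get $Z_{-S}(\rho Y)=\rho Z_{-S}(Y)$.

Condition on $w_\perp=(I-P_E)w$, and define on $E$
$$T(v)=\sigma^{-1}P_E\,Z_{-S}(\mu^*+w_\perp+\sigma v).$$
This map is 1-Lipschitz by Proposition 1(a). It is odd because $\rho$ fixes $\mu^*+w_\perp$ and $P_E\rho=-P_E$. The vector $g=P_Ew/\sigma$ is standard Gaussian on $E$ and independent of $w_\perp$.

For $\alpha\in S$, the set $K_\alpha=\{v\in E:\sigma\mathcal R_\alpha^*(X_\alpha^\top v)<\lambda_\alpha\}$ is open in $E$, symmetric and convex. Let $K=\bigcap_{\alpha\in S}K_\alpha$. Because $X_\alpha^\top=X_\alpha^\top P_E$, Proposition 1(b) shows that $T(g)\in K$ implies $\widehat A\cap S=\emptyset$.

Theorem 1 with one map gives $\mathbb P(T(g)\in K\mid w_\perp)\ge\mathbb P(g\in K)$, which proves the first inequality. Theorem 1 with identity maps and the sets $K_\alpha$ proves the second. ∎

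**Corollary 1.** Take $E=\mathbb R^n$ and $S=\{\alpha\}$. Then $\rho=-I$, and every hybrid regularizer is even. ∎

**Corollary 2.** Under squared loss, $\widehat\mu(Y)=Y-Z_{-\emptyset}(Y)$. Expanding the square and using Proposition 1(a) shows that this map is 1-Lipschitz. The standard Gaussian vector $g=(Y-Y')/(\sqrt2\sigma)$ is independent of $u=(Y+Y')/2$. Given $u$, the map
$$T(g)=\frac{\widehat\mu(u+\sigma g/\sqrt2)-\widehat\mu(u-\sigma g/\sqrt2)}{\sqrt2\,\sigma}$$
is odd and 1-Lipschitz. Apply Theorem 1 with $K=\{v:\sqrt2\sigma\|v\|\le r\}$. ∎

**Corollary 3.** Treat each coordinate of $\theta_s$ and each group as a component, and let $E$ be the span of the columns in $J$. Then $\mu^*\perp E$, and $\rho X_\beta=\pm X_\beta$ for every component $\beta$. Hence every $\mathcal R_{-S}$ is $\rho$-invariant. Apply Theorem 2 with $S$ equal to one coordinate, one group, or all the coordinates in $J$. ∎

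**Corollary 4.** Treat each column of $\Theta_c$ and each column of $\Theta_s$ as a component. Let $E$ consist of the matrices supported on the columns in $J$. Then $\rho$ changes the signs of those columns. This operation commutes with left multiplication by $X$ and preserves every penalty, so (C2) holds. Apply Theorem 2 with $S$ the columns of $\Theta_c$ in $J$, or those of $\Theta_s$. ∎

**Corollary 5.** Part (a) is Corollary 1. For (b), treat each entry of $\Gamma$ as a component, and let $E$ consist of the matrices supported on the zero columns of $\Theta^*+\Gamma^*$. Changing the signs of these columns preserves the nuclear norm and the absolute value of each entry. So (C2) holds, and Theorem 2 applies. ∎
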